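# Kernel density estimation for time series: A short proof of the uniform bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the almost sure uniform bound of Wu, Huang and Huang for kernel density estimators. As in their theorem, the process is a causal function of iid innovations with a bounded one-step conditional density, its cumulative predictive dependence measures have a regularly varying bound, the kernel is Hölder continuous, and the bandwidth satisfies $\log n=o(nb_n)$. One linear recursion, integrated over the real line, replaces the tail truncation, the grid and Freedman's inequality. The observations then need no moments, and a bounded integrable kernel need not have bounded support. The same recursion shortens the proof of their $\mathcal L^p$ bounds.

*Keywords:* Kernel estimation; Nonlinear time series; Martingale; Predictive dependence measure; Uniform convergence

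## 1. Introduction

Kernel density estimators go back to Rosenblatt [10]. For time series their uniform convergence has mostly been studied under mixing conditions; see Hansen [8] and the references there. Wu, Huang and Huang [15] worked instead with processes of the form

$$X_t=J(\mathcal F_t),\qquad \mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t),\tag{1}$$

where the $\varepsilon_t$ are iid and $J$ is measurable. Following Wu [13], they measured dependence by the change in a predictive density when one innovation is resampled. Their Theorem 2, which we take as their main result, bounds the stochastic error of the estimator almost surely and uniformly on $\mathbb R$. It covers both short and long memory.

This paper gives a simpler proof of that theorem. We keep the splitting of the error into a martingale $M_n(x)$ and a smoothed sum of conditional densities. The usual treatment of $M_n$ cuts off distant values of $x$ by a moment assumption, puts a grid on the rest, and applies an exponential inequality at each grid point. We estimate a single quantity instead:

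$$\int_{\mathbb R}[\cosh(\lambda M_n(x))-1]\,dx .$$

The mean of the integrand obeys a linear recursion whose forcing term is integrable in $x$, whatever the tails of $X_t$. So all locations are handled together. A large value of $M_n$ would persist on a short interval and make the integral large, and this controls the supremum.

Section 2 states the uniform bound and the $\mathcal L^p$ bounds, numbered as in [15]. Section 3 gives an example with no finite moments, Section 4 compares the argument with earlier ones, and Section 5 contains the proofs. The central limit theorem and the regression results of [15] are not treated.

We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and $p'=\min(2,p)$. For a function $h$ on $\mathbb R$, $|h|_\infty$ is the essential supremum of $|h|$. Constants $C$ do not depend on $n$ or $x$. Slowly varying functions are taken to be positive on $[1,\infty)$.

## 2. Kernel density estimation

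Let $(X_t)$ be given by (1). Write $f_k(x|\mathcal F_t)$ for a jointly measurable conditional density of $X_{t+k}$ given $\mathcal F_t$.

**Condition 1.** *The one-step conditional density exists, and $\sup_x f_1(x|\mathcal F_0)\le c_0$ almost surely for a constant $c_0<\infty$.*

Then $X_t$ has the density $f(x)=\mathbb Ef_1(x|\mathcal F_0)$. Its estimator with bandwidth $b_n>0$ is

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).$$

**Condition 2.** *The kernel $K$ is integrable, $\int K=1$, and $K_0:=\sup_u|K(u)|<\infty$.*

We put $\kappa=\int K^2$, which is finite and positive.

### 2.1. Dependence measures

The following definitions are those of [15]. Let $\mathcal F_0^*=(\mathcal F_{-1},\varepsilon_0')$, where $\varepsilon_0'$ is a copy of $\varepsilon_0$ independent of all the innovations. For $k\ge0$ put

$$\Delta_k(x)=f_{1+k}(x|\mathcal F_0)-f_{1+k}(x|\mathcal F_0^*)$$

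and

$$\theta_p(k)=\sup_x\|\Delta_k(x)\|_p,\quad
\bar\theta_p(k)=\Big[\int\|\Delta_k(x)\|_p^p\,dx\Big]^{1/p},\quad
\bar\psi_p(k)=\Big[\int\|\Delta_k'(x)\|_p^p\,dx\Big]^{1/p}.$$

All three are zero for $k<0$. The definition of $\bar\psi_p$ presupposes that the conditional densities can be differentiated in $x$, and local absolute continuity is enough for us. For a nonnegative sequence $a=(a_k)_{k\in\mathbb Z}$ let

$$S_p(n;a)=\sum_{j\in\mathbb Z}\Big(\sum_{t=1}^na_{t-j}\Big)^{p'},$$

and set $\Theta_p(n)=S_p(n;\theta_p)$, $\bar\Theta_p(n)=S_p(n;\bar\theta_p)$ and $\bar\Psi_p(n)=S_p(n;\bar\psi_p)$.

### 2.2. $\mathcal L^p$ bounds

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, $p>1$ and $nb_n\to\infty$. Then*

$$\sup_x\|f_n(x)-\mathbb Ef_n(x)\|_p=O\big[(nb_n)^{-1/2}+\Theta_p^{1/p'}(n)/n\big],\tag{2}$$

$$\Big[\int\|f_n(x)-\mathbb Ef_n(x)\|_p^p\,dx\Big]^{1/p}=O\big[(nb_n)^{1/p'-1}+\bar\Theta_p^{1/p'}(n)/n\big].\tag{3}$$

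This is Theorem 1 of [15]. Here it is a by-product, and it is not used in proving the uniform bound.

### 2.3. Uniform bounds

**Theorem 2.** *Suppose that Conditions 1 and 2 hold, that $\log n=o(nb_n)$, and that $|K(u)-K(v)|\le C_K|u-v|^\iota$ on $\mathbb R$ for some $\iota\in(0,1]$. Suppose also that*

$$\bar\Theta_2(n)+\bar\Psi_2(n)=O[n^\alpha\ell(n)]\tag{4}$$

*for some $\alpha\ge1$ and some slowly varying $\ell$. Then there is a slowly varying $\tilde\ell$ such that*

$$\sup_{x\in\mathbb R}|f_n(x)-\mathbb Ef_n(x)|=O\Big[\sqrt{\frac{\log n}{nb_n}}+n^{\alpha/2-1}\tilde\ell(n)\Big]\quad\text{almost surely.}\tag{5}$$

*For any $\gamma>1/2$ one may take*

$$\tilde\ell(n)=(1+\log n)^\gamma\sum_{j\ge0:\,2^j\le n}\ell^{1/2}(2^j).\tag{6}$$

*If $\alpha>1$, the sum in (6) may be replaced by $\ell^{1/2}(n)$.*

Theorem 2 of [15] asserts (5) under two further assumptions: $K$ has bounded support, and $\mathbb E|X_0|^a<\infty$ for some $a>0$. It is therefore contained in the statement above.

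## 3. An application

The following example shows that dropping the moment assumption admits new processes. Let $X_t=\sum_{i\ge0}\phi^i\varepsilon_{t-i}$ with $0<|\phi|<1$. Suppose that $\mathbb E\log^q(1+|\varepsilon_0|)<\infty$ for some $q>2$, and that $\varepsilon_0$ has a bounded smooth density $g$ with $g,g',g''\in L^2(\mathbb R)$.

Condition 1 holds, and $f_{1+k}(x|\mathcal F_0)=g_k(x-\phi^{k+1}X_0)$, where $g_k$ is a mixture of translates of $g$. Translation by $s$ moves a function $h$ in $L^2(\mathbb R)$ by at most $\min(2\|h\|_{L^2},|s|\|h'\|_{L^2})$. Applying this to $g_k$ and $g_k'$ gives

$$\begin{aligned}\bar\theta_2^2(k)+\bar\psi_2^2(k)&\le C\,\mathbb E\min\{1,\phi^{2k}(\varepsilon_0-\varepsilon_0')^2\}\\&\le C\big[|\phi|^k+\mathbb P(|\varepsilon_0-\varepsilon_0'|>|\phi|^{-k/2})\big]=O(k^{-q}).\end{aligned}$$

Since $S_2(n;a)\le n(\sum_ka_k)^2$, (4) holds with $\alpha=1$ and $\ell=1$. For a kernel as in Theorem 2 and $b_n\asymp(n^{-1}\log n)^{1/5}$, the bound (5) is thus $O[(n^{-1}\log n)^{2/5}]$. One admissible density is $g(x)\propto(1+x^2)^{-1/2}[\log(e+x^2)]^{-4}$, and for it $\mathbb E|X_0|^a=\infty$ for every $a>0$.

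## 4. A comparison with earlier proofs

The closest work is [15]. We take from it the decomposition (7) below, which Wu and Mielniczuk [16] used for linear processes, and the use of the Sobolev inequality (12). The coupling identity (9) is due to Wu [13].

The main change concerns the martingale. In [15] a moment bound and the bounded support of $K$ dispose of the region $|x|\ge n^{5/a}$. The remaining region is discretized and treated with Freedman's inequality [4]. The $\mathcal L^p$ bounds need a separate induction over $p=2^l$, involving a hierarchy of auxiliary martingales, followed by interpolation. Later work on related problems keeps these steps. Wang and Chan [11] use a covering and an exponential inequality, and add a moment condition to reach the whole space. Zhao and Lin [17] use both a covering and the induction for $\rho$-mixing sequences. Here Lemma 1 and an average over one interval replace all of them.

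Lemma 1 has classical antecedents. Its one-step estimate is the one behind Bernstein-type inequalities such as [4]. Pinelis [9] and Delattre and Gaïffas [3] apply the hyperbolic cosine to martingales. Bounding a supremum by the integral of a convex function is familiar from Garsia, Rodemich and Rumsey [6], and also occurs in [3]. What we add is the integrable factor $w(x)$ in (11), which allows integration over the whole line. For iid data, bounds on the whole space without moment assumptions were already known through Talagrand's inequality; see Giné and Guillou [7].

For the sum of conditional densities we shorten known arguments. Orthogonality in one Hilbert space treats the sum and its derivative together. The Borel–Cantelli lemma, applied directly to dyadic blocks, then removes the need for the maximal inequality that [15] imports from [14]. Splitting a sum by binary expansion is the Rademacher–Menshov device; see [5,12], and [1, Lemma A.4] for a version with a union bound over blocks.

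## 5. Proofs

Conditions 1 and 2 are assumed throughout. For a given $n$ write $b=b_n$ and put

$$D_t(x)=K\Big(\frac{x-X_t}b\Big)-\int K\Big(\frac{x-y}b\Big)f_1(y|\mathcal F_{t-1})\,dy,$$

$$M_m(x)=\sum_{t=1}^mD_t(x),\qquad H_m(x)=\sum_{t=1}^m[f_1(x|\mathcal F_{t-1})-f(x)].$$

The $D_t(x)$ are martingale differences bounded by $2K_0$, and $H_m$ does not involve $b$. A change of variables gives

$$f_n(x)-\mathbb Ef_n(x)=\frac{M_n(x)}{nb}+\frac1n\int K(u)H_n(x-bu)\,du.\tag{7}$$

Since $H_n$ appears only under an integral, identities for it are needed only for almost every $x$.

Let $\mathcal P_j=\mathbb E(\cdot|\mathcal F_j)-\mathbb E(\cdot|\mathcal F_{j-1})$. The variable $H_n(x)$ is bounded and centered. By martingale convergence and Kolmogorov's zero–one law, in every $\mathcal L^p$ with $1\le p<\infty$,

$$H_n(x)=\sum_{j\le n}V_j(x),\qquad V_j(x):=\mathcal P_{j-1}H_n(x)=\sum_{t=1}^n\mathcal P_{j-1}f_1(x|\mathcal F_{t-1}).\tag{8}$$

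The terms with $t<j$ vanish. For $k\ge0$ we have $f_{1+k}(x|\mathcal F_0)=\mathbb E[f_1(x|\mathcal F_k)|\mathcal F_0]$. Integrating out $\varepsilon_0'$ turns $f_{1+k}(x|\mathcal F_0^*)$ into $\mathbb E[f_1(x|\mathcal F_k)|\mathcal F_{-1}]$. Hence

$$\mathcal P_0f_1(x|\mathcal F_k)=\mathbb E[\Delta_k(x)|\mathcal F_0].\tag{9}$$

For $t\ge j$, the $t$-th term of $V_j$ is a time shift of (9) with $k=t-j$.

**Lemma 1.** *The function $w(x)=(\kappa b)^{-1}\mathbb EK^2((x-X_1)/b)$ satisfies*

$$0\le w\le c_0,\qquad \int w(x)\,dx=1.\tag{10}$$

*For $0<\lambda\le1/(2K_0)$ and all $x$,*

$$\mathbb E[\cosh(\lambda M_n(x))-1]\le\frac{w(x)}{c_0}\exp(c_0\kappa\lambda^2nb).\tag{11}$$

**Proof.** The bound $f\le c_0$ and Fubini's theorem give (10). Fix $x$ and let $v_t=\mathbb E[K^2((x-X_t)/b)|\mathcal F_{t-1}]$. Then

$$\mathbb E(D_t^2|\mathcal F_{t-1})\le v_t\le c_0\kappa b,\qquad \mathbb Ev_t=\kappa b\,w(x).$$

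Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E(e^{\pm\lambda D_t}|\mathcal F_{t-1})\le1+\lambda^2v_t$. So the nonnegative variables $U_t=\cosh(\lambda M_t)-1$ satisfy

$$\mathbb E(U_t|\mathcal F_{t-1})\le(1+\lambda^2v_t)U_{t-1}+\lambda^2v_t .$$

With $\rho=c_0\kappa b\lambda^2$, this yields

$$\mathbb EU_t\le(1+\rho)\,\mathbb EU_{t-1}+\rho\,w(x)/c_0 .$$

As $U_0=0$, we get $\mathbb EU_n\le[(1+\rho)^n-1]\,w(x)/c_0$, which implies (11). □

**Lemma 2.** *If $\bar\Theta_2(n)+\bar\Psi_2(n)$ is finite, then $\mathbb E|H_n|_\infty^2\le\bar\Theta_2(n)+\bar\Psi_2(n)$.*

**Proof.** Let $\mathbb H$ be the separable Hilbert space of locally absolutely continuous functions $h$ with $|h|_{\mathbb H}^2=\int(h^2+h'^2)<\infty$. Its elements vanish at $\pm\infty$, so

$$2h^2(x)=\int_{-\infty}^x2hh'-\int_x^\infty2hh'\le|h|_{\mathbb H}^2 .\tag{12}$$

In particular, point evaluations are continuous on $\mathbb H$ and commute with conditional expectations.

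The norm of $\Delta_k$ in $L^2(\mathbb P;\mathbb H)$ is at most $a_k:=\bar\theta_2(k)+\bar\psi_2(k)$, and conditional expectation contracts this norm. By (8) and (9), the $V_j$ therefore have $\mathbb H$-valued versions of norm at most $\sum_{t=1}^na_{t-j}$. Being martingale differences, they are orthogonal. Hence $V=\sum_jV_j$ converges in $L^2(\mathbb P;\mathbb H)$ and

$$\mathbb E|V|_{\mathbb H}^2\le S_2(n;a)\le2\bar\Theta_2(n)+2\bar\Psi_2(n).$$

By (8) and Fubini's theorem, almost surely $V=H_n$ almost everywhere. Now apply (12). □

### 5.1. Proof of Theorem 1

In this subsection only, we use Burkholder's inequality [2]: if $p>1$ and $\xi_j$ are martingale differences whose sum converges in $\mathcal L^p$, then $\mathbb E|\sum\xi_j|^p\le C_p\mathbb E(\sum\xi_j^2)^{p/2}$.

Let the $\xi_j$ depend on $x$, and let $N$ be the norm of $L^p(\mu\otimes\mathbb P)$, where $\mu$ is a point mass or Lebesgue measure. Integrate Burkholder's inequality against $\mu$, use $(\sum\xi_j^2)^{1/2}\le(\sum|\xi_j|^{p'})^{1/p'}$, and apply the triangle inequality in $L^{p/p'}$. This gives

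$$N\Big(\sum\xi_j\Big)^{p'}\le C\sum N(\xi_j)^{p'}.\tag{13}$$

Take $\xi_j=V_j$ and use (9). We obtain $\|H_n(x)\|_p\le C\Theta_p^{1/p'}(n)$ for almost every $x$, and $[\int\|H_n(x)\|_p^p\,dx]^{1/p}\le C\bar\Theta_p^{1/p'}(n)$. By Minkowski's integral inequality, the last term of (7) contributes the last terms of (2) and (3).

For the martingale, take $\lambda=(nb)^{-1/2}$ in Lemma 1, which is allowed for large $n$. If $p\ge2$, then $|y|^p\le C(\cosh y-1)$, so

$$\mathbb E|M_n(x)|^p\le C(nb)^{p/2}w(x).$$

By (10) this gives the first terms of both (2) and (3). If $p<2$, use $\|M_n(x)\|_p\le\|M_n(x)\|_2$ for (2). For (3), apply (13) to the $D_t$ to get $\int\mathbb E|M_n(x)|^p\,dx\le Cnb\int|K|^p$. □

### 5.2. Proof of Theorem 2

We bound the two terms of (7) in turn.

*The martingale.* Put $\lambda=\sqrt{\log n/(nb)}$, which tends to zero. Take $n$ so large that $\lambda\le1/(2K_0)$ and $b\ge1/n$. By Lemma 1,

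$$I_n:=\int[\cosh(\lambda M_n(y))-1]\,dy\quad\text{satisfies}\quad\mathbb EI_n\le n^{c_0\kappa}/c_0 .$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $I_n\le n^{c_0\kappa+2}$ for all large $n$.

Let $\delta=n^{-1-1/\iota}$. If $|x-y|\le\delta$, then $|M_n(x)-M_n(y)|\le2nC_K(\delta/b)^\iota\le2C_K$. Use $\cosh u\le e^{|u-v|}\cosh v$ and average over $y\in[x,x+\delta]$. For every $x\in\mathbb R$ we get

$$\cosh(\lambda M_n(x))\le e^{2C_K\lambda}(1+I_n/\delta).$$

The right side does not depend on $x$, and almost surely it grows at most polynomially in $n$. Taking logarithms gives $\lambda\sup_x|M_n(x)|=O(\log n)$, that is,

$$\sup_x\frac{|M_n(x)|}{nb}=O\Big(\sqrt{\frac{\log n}{nb}}\Big)\quad\text{almost surely.}\tag{14}$$

*The conditional densities.* For $j\ge0$ and $k\ge1$ let

$$B_{j,k}=|H_{k2^j}-H_{(k-1)2^j}|_\infty,\qquad r_j=(j+1)^{2\gamma}\,2^{j\alpha}\ell(2^j).$$

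By stationarity the law of $B_{j,k}$ does not depend on $k$. Also $\sum_{k\ge1}\mathbb P(Z>k)\le\mathbb EZ$ for $Z\ge0$. So Lemma 2 and (4) give

$$\sum_{j,k}\mathbb P(B_{j,k}^2>kr_j)\le\sum_j\frac{\mathbb EB_{j,1}^2}{r_j}\le C\sum_j(j+1)^{-2\gamma}<\infty.$$

By the Borel–Cantelli lemma there is an almost surely finite $W$ such that $B_{j,k}\le W\sqrt{kr_j}$ for all $j$ and $k$.

The binary expansion of $n$ splits $(0,n]$ into intervals $((k-1)2^j,k2^j]$, at most one for each $j$, and each has $k\le n2^{-j}$. Therefore

$$|H_n|_\infty\le W\sum_{2^j\le n}\sqrt{n2^{-j}r_j}\le CW\sqrt n\,(1+\log n)^\gamma\sum_{2^j\le n}2^{j(\alpha-1)/2}\ell^{1/2}(2^j).\tag{15}$$

Since $\alpha\ge1$, this is at most $CWn^{\alpha/2}\tilde\ell(n)$ with $\tilde\ell$ as in (6). The last term of (7) is bounded by $n^{-1}|H_n|_\infty\int|K|$, so (5) follows from (14) and (15).

It remains to check the claims about $\tilde\ell$. Consecutive terms of the sum in (6) have ratio tending to one, so each term is asymptotically negligible compared with the sum of its predecessors. The sum is thus nondecreasing in $n$ and changes by a factor $1+o(1)$ when $n$ is doubled. Hence it is slowly varying, and so is $\tilde\ell$. If $\alpha>1$, consecutive terms of the last sum in (15) have ratio tending to $2^{(\alpha-1)/2}>1$. That sum is then of the order of its last term, which is $O[n^{(\alpha-1)/2}\ell^{1/2}(n)]$. □
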